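# On the Role of Looping in Extrapolation: Convergent Looped Transformers Generalize from $p+1$ Prompts at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped Transformers often remain accurate on tasks unlike those seen in training. Existing proofs of this robustness concern particular attention layers, and they proceed by identifying the algorithm that the weights implement. We give an explanation that covers every real-analytic architecture (softmax or linear attention, layer normalization, GELU feed-forward layers), every analytic task, and every training method.

Consider a looped model with $p$ parameters whose hidden states settle on a connected family of prompts. We show three things. (a) Its *worst-case* error on the family is at most a constant times its error on $p+1$ random prompts, plus a label-free term that vanishes under geometric convergence. The training prompts may come from an arbitrarily small region. The constant is not explicit, but it depends neither on the weights nor on the number of loops. (b) With adaptive depth, convergence only has to be checked on a finite set of unlabeled prompts, again independent of depth. (c) Weight sharing is essential. A multilayer Transformer with the same block, bounded weights and geometric convergence can fit an open set of regression tasks while making constant error on another. We also prove an exact form of the path independence hypothesis for analytic equilibrium models.

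## 1 Introduction

Transformers can learn a task from examples placed in their prompt (Garg et al., 2022), and they can do so by running an iterative solver across their layers (von Oswald et al., 2023; Fu et al., 2023). This motivates Looped Transformers, which apply one block repeatedly. In experiments, weight-tied models often generalize well beyond their training distribution (Bansal et al., 2022; L. Yang et al., 2024). Anil et al. (2022) linked this ability to the limiting behavior of the hidden state.

Gatmiry et al. (2024) gave a theoretical separation for linear regression with diverse covariances. They showed that a multilayer minimizer of the training loss can have a test loss exponential in depth, whereas a looped minimizer transfers to other distributions within the training range. Their guarantee is for a restricted linear attention layer, which runs preconditioned gradient descent. It does not cover softmax attention or feed-forward layers. It also does not cover the Newton-type looped models that handle condition number $\kappa$ in $O(\log\kappa)$ loops. This leaves the following question:

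*Does weight sharing make a Transformer robust to distribution shift, whatever block it repeats and whatever algorithm it has learned?*

We show that it does when the hidden states converge geometrically, a property that can be observed without labels. Neither weight sharing nor convergence suffices alone. Our contributions are as follows.

- For every analytic looped architecture with $p$ parameters, we bound the worst-case test error linearly by the error on $p+1$ generic prompts and the size of the last update. The constant is uniform in the weights and the depth (Theorem 1).
- We show that finitely many unlabeled prompts suffice to check convergence (Theorem 2).
- For linear regression, every minimizer of a convergence-regularized objective attains the doubly exponential rate of Newton's method on all tasks, including those far from the labeled data (Corollary 2).
- For path independent models, exact extrapolation needs no rate of convergence (Theorem 3).
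- We prove that Theorem 1 fails without weight sharing, even with infinitely many training prompts (Theorem 4). Its sample size and convergence conditions are sharp in the senses given in Theorem 5.

### 1.1 Related work

**Robustness of Looped Transformers.** Besides Gatmiry et al. (2024), extrapolation results are known for looped models that learn normalized gradient descent (Zhang and Cao, 2026), the power method (Wu et al., 2026) and graph propagation (H. Yang et al., 2026). These results are explicit and address training, but each concerns one parameterization and one algorithm. Ours are complementary: they are uniform over all weights of a general architecture, with non-explicit constants. Anil et al. (2022) proposed and tested the path independence hypothesis for equilibrium models (Bai et al., 2019). Labovich (2026) studies the stability of looped architectures.

**Sampling analytic models.** Sontag (2002) showed that $2p+1$ generic experiments identify an analytic model with $p$ parameters. Our Lemma 3 uses his dimension count. Yoshida et al. (2025) study the generalization of random interpolators in analytic models. Grohs and Trödler (2026) prove stable sampling of $\tanh$ networks from $2p+1$ generic points, using nondegeneracy and identifiability. These results concern a network of fixed depth. To our knowledge, no inequality of this type was known uniformly in the number of loops.

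**Techniques.** Lemma 1 adapts the sequence-space proof of the stable manifold theorem (Irwin, 1970), with a correction term in the spirit of Moser (1967). Lemma 2 uses the ideal of Taylor coefficients, or Bautin ideal, as in Françoise and Yomdin (1997). The fact that $p+1$ generic evaluations control this ideal parallels the reductions of Northcott and Rees (1954).

## 2 Preliminaries

Throughout, "analytic" means real-analytic, and vector norms are Euclidean.

### 2.1 In-context Tasks

A *task family* is the closure $K$ of a bounded, connected, open set $\Omega\subset\mathbb R^q$ of prompts, together with a target $f$ that is analytic on a neighborhood of $K$.

**Linear regression.** Let $n>d$ and $\kappa>1$. An instance is $s=(X,w^*,x_q)$ with $X\in\mathbb R^{d\times n}$, labels $y=X^\top w^*$, covariance $\Sigma=\frac1nXX^\top$ and target $f(s)=w^{*\top}x_q$. The model sees only $X$, $y$ and $x_q$. The task-diverse family is
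$$K_\kappa=\{s:\ \kappa^{-1}I\preceq\Sigma\preceq I,\ \|w^*\|\le1,\ \|x_q\|\le1\}.$$
Its interior is connected, since the $d\times n$ matrices with orthonormal rows form a connected set. Ridge regression and Gaussian kernel ridge regression give further analytic targets.

### 2.2 Transformer Model

An *architecture* consists of a compact weight set $\Theta\subset\mathbb R^p$, an embedding $E$, a block $T$ and a readout $R$. These maps are analytic for $(\theta,s)$ near $\Theta\times K$ and for all hidden states $z\in\mathbb R^N$. The **looped model** with $L$ loops is
$$z_0=E(\theta,s),\qquad z_{t+1}=T(\theta,s,z_t),\qquad \mathrm{TF}_L(\theta,s)=R(\theta,s,z_L),$$
and its error is $e_L(\theta,s)=\mathrm{TF}_L(\theta,s)-f(s)$. The **multilayer model** instead uses separate weights $\theta_t\in\Theta$ in step $t$.

The block may contain any number of softmax or linear attention layers, layer normalization with a positive stabilizer, and GELU, SiLU or $\tanh$ units. It may or may not re-read the prompt. ReLU is not covered.

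### 2.3 Settling & Robustness

Fix a *profile*, meaning any positive sequence $\omega(t)$ that decreases to zero.

**Definition 1.** Weights $\theta$ *settle on $S\subseteq K$ up to depth $L$* if
$$\|z_{t'}(\theta,s)-z_t(\theta,s)\|\le\omega(t)\qquad\text{for all }0\le t\le t'\le L,\ s\in S. \tag{1}$$
The *residual* is $\Delta_L(\theta,S)=\sup_{s\in S}\|z_{L+1}(\theta,s)-z_L(\theta,s)\|$.

Neither notion involves labels. Any model whose states converge uniformly on $K$ settles for some profile. We assume nothing about the Jacobian of the block, so its fixed points may be unstable or non-isolated.

For training prompts $s_0,\dots,s_p$ we write $\mathrm{train}_L(\theta)=\max_i|e_L(\theta,s_i)|$. For a distribution $P$ on $K$ we write $\mathcal L^P_L(\theta)=\mathbb E_{s\sim P}\,e_L(\theta,s)^2$.

## 3 On the Robustness of Looped Transformers

In this section we fix an architecture, a task family, a profile, and a number $\gamma>1$, which may be arbitrarily close to $1$. Constants may depend on these choices. All proofs are in the appendix.

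### 3.1 Out-of-Distribution Generalization

**Theorem 1 (Extrapolation at every depth).** *For Lebesgue-almost every $(s_0,\dots,s_p)\in\Omega^{p+1}$ there is a constant $C$ with the following property. For every $L$, and every $\theta\in\Theta$ that settles on $K$ up to depth $L$,*
$$\sup_{s\in K}|e_L(\theta,s)|\ \le\ C\Big(\mathrm{train}_L(\theta)+\gamma^L\Delta_L(\theta,K)\Big). \tag{2}$$

If the residual is $O(\rho^L)$ with $\rho<1$, any $\gamma<1/\rho$ makes the last term exponentially small. So a geometrically convergent looped model that is correct on a small ball of easy prompts is correct on the entire family. We do not assume that the architecture can represent $f$ or that its weights are identifiable.

**Corollary 1.** *Let $P$ have a density on $\Omega$. There is $C$ such that, for all $L$ and $\theta$ as in Theorem 1 and every distribution $\tilde P$ on $K$,*
$$\mathcal L_L^{\tilde P}(\theta)\le C\Big(\mathcal L^P_L(\theta)+\gamma^{2L}\Delta_L(\theta,K)^2\Big).$$

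The supports of $P$ and $\tilde P$ may be disjoint.

The difficulty is the uniformity in $L$. With linear attention, the unrolled network is a polynomial of degree up to $3^L$, so extrapolation bounds based on the degree deteriorate rapidly. The implicit function theorem for fixed points does not apply either. A block that does not re-read its prompt needs a continuum of fixed points to produce a continuum of answers.

Our proof adds a bias to the block that *forces* geometric convergence and depends analytically on the weights and the prompt. The residual controls the size of this bias. It follows that settled models of all depths lie close to finitely many analytic families with $p$ parameters.

### 3.2 Finitely Many Tasks and Adaptive Depth

Theorem 1 requires settling on all of $K$. This can be replaced by a finite check. A *$\delta$-net* is a subset of $K$ that comes within distance $\delta$ of every point of $K$.

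**Theorem 2 (Finite task diversity suffices).** *For almost every $(s_0,\dots,s_p)\in\Omega^{p+1}$ there are $\delta,c,C>0$ with the following property. Let $S$ be a $\delta$-net containing $s_0,\dots,s_p$. Let $\theta\in\Theta$ settle on $S$ up to any depth $L$, and put $\beta=\gamma^L\Delta_L(\theta,S)$. Then for every integer $0\le t\le c\ln(1/\beta)$,*
$$\sup_{s\in K}|e_t(\theta,s)|\le C\big(\mathrm{train}_L(\theta)+e^{-ct}\big).$$

Nothing is assumed about the model outside $S$, and one finite net serves every depth. The observed residual determines how many loops are safe at test time. That number can exceed $L$.

### 3.3 Expressivity and Robustness Together

On $K_\kappa$, consider the following block, with $y_q$ initialized to zero and output $-y_q$:
$$[X\ \ x_q]\leftarrow\Big(\tfrac32I-\tfrac1{2n}XX^\top\Big)[X\ \ x_q],\qquad [y^\top\ \ y_q]\leftarrow[y^\top\ \ y_q]-\tfrac1ny^\top X^\top[X\ \ x_q]. \tag{3}$$
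The two updates are simultaneous. Together they form one linear attention head with a rescaled skip connection. This is a Newton–Schulz variant of known constructions (von Oswald et al., 2023; Fu et al., 2023; Giannou et al., 2024).

**Corollary 2 (All minimizers are fast and robust).** *Take any architecture on $K_\kappa$ in which some weights run (3) and keep all other state coordinates constant. Let $\omega(t)=B2^{-t}$ with $B$ large enough. For almost every $(s_0,\dots,s_p)$ there is $C$ such that the following holds for every $L$. Every minimizer of $\mathrm{train}_L(\theta)+2^L\Delta_L(\theta,K_\kappa)$ among the weights that settle on $K_\kappa$ up to depth $L$ satisfies*
$$\sup_{s\in K_\kappa}|e_L(\theta,s)|\le C\exp(-2^{L-2}/\kappa).$$

Worst-case error $\epsilon$ is therefore reached once $L\ge\log_2\kappa+\log_2\ln(C/\epsilon)+2$. The constant $C$ may depend on $\kappa$, but it enters the depth only through a double logarithm. The minimizer need not resemble (3).

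### 3.4 Path Independence

Anil et al. (2022) call a model *path independent* if its limiting behavior does not depend on the initial state. They found that such models generalize better to harder instances. When the limit is a fixed point, path independence makes that fixed point unique.

**Theorem 3 (Path independence implies extrapolation).** *Fix $\theta$. Suppose $T(\theta,s,\cdot)$ has exactly one fixed point $z^*(s)\in\mathbb R^N$ for each $s\in\Omega$, and that $z^*$ is bounded. If $R(\theta,s,z^*(s))=f(s)$ on a subset of $\Omega$ of positive measure, then this holds on all of $\Omega$.*

Boundedness is automatic when the block ends with layer normalization. No contraction is assumed, and $z^*$ need not be differentiable.

## 4 On the Necessity of Looping and Convergence

Our counterexamples live on $K_\kappa$. Let $u\in[-1,1]$ be the affine function of $\Sigma_{11}$ that equals $-1$ at $\Sigma_{11}=1$ and $1$ at $\Sigma_{11}=1/\kappa$. Define
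$$K_{\rm train}=\{s\in K_\kappa:u\le0\},\qquad K_{\rm test}=\{s\in K_\kappa:u\ge\tfrac12\}.$$

The *register architecture* runs (3) alongside two scalars $a,g$, both initially zero. Each step replaces $(a,g)$ by two polynomials of degree at most three in $(a,g,u)$. The weights are their coefficients, and $\Theta=[-2,2]^{40}$. The output is $-y_q+g$.

This is a multi-head linear Transformer. Store $1,u,a,g$ as constant rows of the state. A head whose value, key and query read three of these rows returns their product, and one head in the embedding computes $\Sigma_{11}$.

### 4.1 Weakness of Multilayer Transformers

**Theorem 4 (Multilayer models can converge to wrong answers).** *Let $\rho=2^{-1/64}$. There are a constant $B$ and weights $\theta_0,\theta_1,\ldots\in\Theta$ for the register architecture such that, for every $L$, the multilayer model settles on $K_\kappa$ up to depth $L$ with profile $B\rho^t$, and*
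$$\Delta_L\le B\rho^L\ \text{ on }K_\kappa,\qquad |e_L|\le B\rho^L\ \text{ on }K_{\rm train},\qquad |e_L|\ge\tfrac12-B\rho^L\ \text{ on }K_{\rm test}.$$

Now take any *looped* model with the same block, weight set, profile, residual bound and training error bound. By Theorem 1 with $\gamma=\rho^{-1/2}$, its error on all of $K_\kappa$ is $O(\rho^{L/2})$. The two classes differ only in weight sharing.

### 4.2 Sharpness for Looped Transformers

**Theorem 5.** *Each of the following changes makes Theorem 1 false, for some architecture on $K_\kappa$, some profile, and all choices of training prompts in $K_{\rm train}$:*

1. *using $p$ training prompts in place of $p+1$;*
2. *replacing $\gamma^L$ by any given factor $\Gamma_L=e^{o(L)}$;*
3. *replacing settling by a uniform bound on the states.*

In particular, looping alone does not give robustness for general blocks.

## 5 Conclusion

For analytic architectures, weight sharing and convergence together imply out-of-distribution generalization uniformly in depth. The number of labeled prompts needed is one more than the number of parameters, and the diversity of the remaining tasks can be supplied without labels.

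The main limitation is quantitative. The constants $C$ and $\delta$ come from compactness arguments. They depend on the architecture, the task family, the profile and the sample, and they may be far from practical. We also assume a fixed prompt length and exact arithmetic, and we do not analyze optimization. Explicit constants for natural architectures are an interesting next step.

## A Robustness of Looped Transformers

The letter $C$ denotes constants that may change from line to line. They never depend on the depth, or on the weights and prompt within the stated range.

### A.1 An analytic substitute for the limit

Write $\xi=(\theta,s)$ and $T_\xi=T(\theta,s,\cdot)$.

**Lemma 1.** *Suppose $z_t(\xi_0)$ converges, where $\xi_0\in\Theta\times K$. There are a ball $\mathcal U$ around $\xi_0$, bounded analytic maps $\Phi,b:\mathcal U\to\mathbb R^N$, and constants $r\in(0,1)$, $\Lambda\ge2$ and $C$ such that the following hold for every $\xi\in\mathcal U$.*

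*(a) If the states at $\xi$ satisfy (1) up to depth $L$, then*
$$\|z_L(\xi)-\Phi(\xi)\|+\|b(\xi)\|\le C\gamma^L\|z_{L+1}(\xi)-z_L(\xi)\|.$$

*(b) If $\Lambda^t\|b(\xi)\|\le1$, then $\|z_t(\xi)-\Phi(\xi)\|\le Cr^t+\Lambda^t\|b(\xi)\|$.*

*Proof.* **Step 1: a linear problem.** The limit $z_*$ of $z_t(\xi_0)$ is a fixed point of $T_{\xi_0}$. Let $A=D_zT_{\xi_0}(z_*)$. Choose $r\in(1/\gamma,1)$ that is not the modulus of an eigenvalue of $A$. Let $\Pi$ be the spectral projection for the eigenvalues of modulus below $r$. It is a real matrix, and $A$ is invertible on $\ker\Pi$.

Let $\mathcal B$ be the Banach space of sequences $v=(v_k)_{k\ge0}$ in $\mathbb C^N$ with $\|v\|_r=\sup_kr^{-k}\|v_k\|<\infty$. For $a\in\mathbb C^N$ and $h\in\mathcal B$, the system
$$\Pi v_0=\Pi a,\qquad v_{k+1}=Av_k+h_k$$
has the solution
$$\mathcal G(a,h)_k=A^k\Pi a+\sum_{j<k}A^{k-1-j}\Pi h_j-\sum_{j\ge k}A^{k-1-j}(I-\Pi)h_j .$$
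By the choice of $r$, the sums are dominated by geometric series. Hence $\|\mathcal G(a,h)\|_r\le G(\|a\|+\|h\|_r)$ for some $G\ge1$. This is the only solution in $\mathcal B$, because $r^{-k}A^kv_0$ is unbounded for every nonzero $v_0\in\ker\Pi$.

**Step 2: construction of $\Phi$ and $b$.** Extend $T$ holomorphically near $(\xi_0,z_*)$. Choose $\sigma>0$ so small that two conditions hold on the complex set $\|\xi-\xi_0\|\le\sigma$, $\|\zeta-z_*\|\le\sigma$:

- $\|D_zT_\xi(\zeta)-A\|\le\frac1{4G}$;
- $D_zT_\xi(\zeta)$ is $\frac1{4G\sigma}$-Lipschitz in $\zeta$.

Put $\eta=(1-r)\sigma/2$. Consider pairs $(\xi,z)$ satisfying
$$\|\xi-\xi_0\|<\sigma,\qquad\|z-z_*\|<\sigma/2,\qquad\|a\|<\eta/(4G),\quad\text{where }a=T_\xi(z)-z. \tag{4}$$
For a sequence $v$, let $\zeta_k=z+\sum_{j<k}v_j$. Whenever all $\zeta_k$ lie within $\sigma$ of $z_*$, define
$$H(v)_k=T_\xi(\zeta_{k+1})-T_\xi(\zeta_k)-Av_k=\Big(\int_0^1D_zT_\xi(\zeta_k+\lambda v_k)\,d\lambda-A\Big)v_k .$$
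Then $\|H(v)\|_r\le\|v\|_r/(4G)$.

If $\|v\|_r,\|v'\|_r\le\eta$, the partial sums of both sequences do lie within $\sigma$ of $z_*$. They differ by at most $\|v-v'\|_r/(1-r)$. Therefore
$$\|H(v)-H(v')\|_r\le\Big(\frac1{4G}+\frac{\eta}{4G\sigma(1-r)}\Big)\|v-v'\|_r\le\frac{\|v-v'\|_r}{2G}.$$
So $v\mapsto\mathcal G(a,H(v))$ maps the ball $\|v\|_r\le\eta$ into itself and is a $\frac12$-contraction there. Let $v^*$ be its fixed point, which satisfies $\|v^*\|_r\le2G\|a\|$.

The iterates of this contraction from $0$ have entries that are holomorphic in $(\xi,z)$ and real for real arguments. They converge uniformly on the open set (4). Hence each $v_k^*$, and also $\sum_kv_k^*$, has the same two properties.

Choose $\tau$ so large that $\omega(\tau)<\sigma/2$ and (4) holds at $(\xi_0,z_\tau(\xi_0))$. By continuity, (4) holds at $(\xi,z_\tau(\xi))$ on the closure of a small ball $\mathcal U$ around $\xi_0$. With $z=z_\tau(\xi)$, set
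$$\Phi(\xi)=z+\sum_{k\ge0}v_k^*,\qquad b(\xi)=v_0^*-a .$$
These maps are bounded and analytic on $\mathcal U$.

**Step 3: proof of (a).** Let $\beta=\gamma^L\|z_{L+1}-z_L\|$.

First suppose $L\le\tau$. The states $z_0,\dots,z_{\tau+1}$ are bounded on $\mathcal U$, and $T_\xi$ is uniformly Lipschitz on a ball containing them. Each increment from step $L$ to step $\tau+1$ is therefore at most $C\beta$. So $\|z_\tau-z_L\|+\|a\|\le C\beta$, and (a) follows from $\|v^*\|_r\le2G\|a\|$.

Now suppose $L>\tau$. Let $v_k=z_{\tau+k+1}-z_{\tau+k}$ for $k<L-\tau$, and $v_k=0$ otherwise. Then $v_0=a$ and $\zeta_k=z_{\min(\tau+k,L)}$. By (1), every $\zeta_k$ lies within $\sigma$ of $z_*$.

Since *the same map $T_\xi$ is applied in every step*, we have
$$v_{k+1}=T_\xi(\zeta_{k+1})-T_\xi(\zeta_k)+h_k,$$
where the only possibly nonzero entry of $h$ is $h_{L-\tau-1}=z_L-z_{L+1}$. In particular $\|h\|_r\le\beta$. The sequence $v$ is finitely supported, so it lies in $\mathcal B$, and Step 1 gives $v=\mathcal G(a,H(v)+h)$. Hence
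$$\|v\|_r\le\tfrac14\eta+\tfrac14\|v\|_r+G\beta .$$

If $G\beta\le\eta/2$, this yields $\|v\|_r\le\eta$. The contraction estimate then gives $\|v-v^*\|_r\le\frac12\|v-v^*\|_r+G\beta$. Consequently
$$\|b\|=\|v_0^*-v_0\|\le2G\beta,\qquad\|z_L-\Phi\|\le\frac{2G\beta}{1-r}.$$
If $G\beta>\eta/2$, then (a) holds with a larger constant, because its left side is bounded.

**Step 4: proof of (b).** Let $\zeta_k$ now denote the partial sums for $v^*$. The equation $v_{k+1}^*=T_\xi(\zeta_{k+1})-T_\xi(\zeta_k)$ says that $\zeta_{k+1}-T_\xi(\zeta_k)$ does not depend on $k$. Evaluating it at $k=0$ gives
$$\zeta_0=z_\tau,\qquad\zeta_{k+1}=T_\xi(\zeta_k)+b,\qquad\|\zeta_k-\Phi\|\le\sigma r^k .$$
Let $\Lambda-1\ge1$ be a Lipschitz constant of all $T_\xi$, $\xi\in\mathcal U$, on the real ball of radius $\sigma+1$ around $z_*$. By induction, $\|z_{\tau+k}-\zeta_k\|\le\Lambda^k\|b\|$ as long as the right side is at most $1$. This proves (b) for $t\ge\tau$. The finitely many $t<\tau$ are absorbed into $C$. ∎

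### A.2 Normalized limits of analytic families

We use two standard facts.

- **(F1)** The analytic germs at a point form a Noetherian local ring, with maximal ideal $\mathfrak m$. By Krull's intersection theorem, $\bigcap_k(I+\mathfrak m^k)=I$ for every ideal $I$.
- **(F2)** The closure of a semianalytic set of dimension at most $p$ is a countable union of analytic manifolds of dimension at most $p$ (see Bierstone and Milman, 1988).

Let $\psi(\theta,s)$ be analytic near $(\bar\theta,\bar s)$. Let $I$ be the ideal of germs at that point generated by all the functions $\partial_s^\alpha\psi(\theta,\bar s)$. Taylor expansion in $s$ shows that $\psi\in I+\mathfrak m^k$ for all $k$. By (F1), there is a finite expansion
$$\psi(\theta,s)=\sum_{k}\partial_s^{\alpha_k}\psi(\theta,\bar s)\,h_k(\theta,s) \tag{5}$$
with analytic $h_k$.

Call a product $V\times U$ of open balls centered at $\bar\theta$ and $\bar s$ *adapted* to $\psi$ if such an expansion holds on a neighborhood of its closure. All sufficiently small products are adapted.

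**Lemma 2.** *Let $V\times U_j$ be adapted to $\psi_j$ for $j=1,\dots,J$, where $V\subset\mathbb R^p$. Write $\boldsymbol\psi(\theta)=(\psi_j(\theta,\cdot))_j$ and $\|\boldsymbol\psi(\theta)\|=\max_j\sup_{U_j}|\psi_j(\theta,\cdot)|$. There is a set $\mathcal S$ of nonzero $J$-tuples of analytic functions with two properties.*

*(a) If $\theta_n\in V$ and $\boldsymbol\psi(\theta_n)\ne0$, then a subsequence of $\boldsymbol\psi(\theta_n)/\|\boldsymbol\psi(\theta_n)\|$ converges uniformly to a positive multiple of an element of $\mathcal S$.*

*(b) $\mathcal S$ is a countable union of families $\{(\Psi_j(m,\cdot))_j:m\in\mathcal M\}$. Here $\mathcal M$ is an analytic manifold of dimension at most $p$, and $\Psi_j$ is analytic on $\mathcal M\times U_j$.*

*Proof.* Let $\bar s_j$ be the center of $U_j$. Collect the coefficients $\lambda_{jk}(\theta)=\partial_s^{\alpha_{jk}}\psi_j(\theta,\bar s_j)$ from (5) into a vector $\lambda(\theta)$. Define
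$$\Psi_j(\theta,\ell,s)=\sum_k\ell_{jk}h_{jk}(\theta,s),\qquad Y=\Big\{\Big(\theta,\frac{\lambda(\theta)}{\|\lambda(\theta)\|}\Big):\theta\in V,\ \lambda(\theta)\ne0\Big\}.$$
The set $Y$ is bounded, and as a graph it has dimension at most $p$. It is semianalytic, being defined by $\theta\in V$, $\|\ell\|^2=1$, $\ell\wedge\lambda(\theta)=0$ and $\langle\ell,\lambda(\theta)\rangle>0$.

Let $\mathcal S$ consist of the tuples $(\Psi_j(\theta,\ell,\cdot))_j$ with $(\theta,\ell)\in\overline Y$. Then (b) follows from (F2).

On $Y$ we have $\Psi_j=\psi_j/\|\lambda\|$, so $\partial_s^{\alpha_{jk}}\Psi_j(\theta,\ell,\bar s_j)=\ell_{jk}$. By continuity this identity persists on $\overline Y$. Since $\|\ell\|=1$ there, every tuple in $\mathcal S$ is nonzero.

Finally, $\overline Y$ is compact. So a subsequence of $\boldsymbol\psi(\theta_n)/\|\lambda(\theta_n)\|$ converges uniformly to an element of $\mathcal S$. Normalizing gives (a). ∎

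**Lemma 3.** *Let $\mathcal M$ be an analytic manifold of dimension at most $p$. For $i=0,\dots,p$, let $\Psi_i$ be analytic on $\mathcal M\times U_i$, where $U_i\subset\mathbb R^q$ is an open ball. For almost every $(s_0,\dots,s_p)\in\prod_iU_i$, there is no $m\in\mathcal M$ such that $\Psi_i(m,\cdot)\not\equiv0$ and $\Psi_i(m,s_i)=0$ for all $i$.*

*Proof.* Suppose such an $m$ exists. For each $i$, take a nonvanishing $s$-derivative of $\Psi_i(m,\cdot)$ at $s_i$ of lowest order, and remove one differentiation. This gives $\alpha_i$ with
$$\partial_s^{\alpha_i}\Psi_i(m,s_i)=0,\qquad\nabla_s\partial_s^{\alpha_i}\Psi_i(m,s_i)\ne0 .$$
For fixed $(\alpha_i)$, these conditions define a submanifold of $\mathcal M\times\prod_iU_i$ of codimension $p+1$, since the gradients involve different variables $s_i$. Its dimension is below $(p+1)q$, so its projection to $\prod_iU_i$ is null. There are countably many choices of $(\alpha_i)$. ∎

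### A.3 Proof of Theorems 1 and 2

Call $(\theta,L,S)$ *$\delta$-admissible* if $S$ is a $\delta$-net containing the training prompts and $\theta\in\Theta$ settles on $S$ up to depth $L$. We allow $S=K$. Write $\beta=\gamma^L\Delta_L(\theta,S)$.

**Step 1: local models of the error.** Let $\Theta_\infty$ be the set of weights that settle on $K$ up to every depth. It is closed, hence compact. Fix $\bar\theta\in\Theta_\infty$.

For each $\bar s\in K$, the states at $(\bar\theta,\bar s)$ form a Cauchy sequence. So Lemma 1 provides $\Phi$ and $b$ near this point. Put
$$\psi(\theta,s)=R(\theta,s,\Phi(\theta,s))-f(s).$$
Choose a product of balls centered at $(\bar\theta,\bar s)$, with closure in $\mathcal U$, that is adapted to $\psi$ and to every coordinate of $b$.

Finitely many of the prompt balls, $U_1,\dots,U_J$, cover $K$. Let $\psi_j$ and $b_j$ be the associated functions, and let $V$ be the smallest of the associated weight balls. Each $U_j$ meets $\Omega$.

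Settled states are bounded by $\sup\|E\|+\omega(0)$, and $R$ is Lipschitz on bounded sets of states. Hence Lemma 1(a) gives, for every admissible triple with $\theta\in V$,
$$|e_L(\theta,s)-\psi_j(\theta,s)|+\|b_j(\theta,s)\|\le C\beta\qquad\text{for }s\in S\cap U_j. \tag{6}$$

**Step 2: the training prompts control $\boldsymbol\psi$.** We claim that for almost every training tuple there are $\delta$ and $C$ such that every $\delta$-admissible triple with $\theta\in V$ satisfies
$$\|\boldsymbol\psi(\theta)\|\le C\big(\mathrm{train}_L(\theta)+\beta\big). \tag{7}$$

Suppose the claim fails for some tuple. Then there are $\frac1n$-admissible triples $(\theta_n,L_n,S_n)$ with $\theta_n\in V$ and
$$\|\boldsymbol\psi(\theta_n)\|>n\big(\mathrm{train}_{L_n}(\theta_n)+\beta_n\big).$$
By Lemma 2(a), along a subsequence the normalized tuples converge uniformly to a positive multiple of some $(\Psi_j)\in\mathcal S$.

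Let $s\in\Omega\cap U_j\cap U_k$, and choose $s^{(n)}\in S_n$ tending to $s$. By (6), $|\psi_j-\psi_k|\le2C\beta_n$ at $(\theta_n,s^{(n)})$ for large $n$. Dividing by $\|\boldsymbol\psi(\theta_n)\|$ and passing to the limit gives $\Psi_j(s)=\Psi_k(s)$. So the $\Psi_j$ define one analytic function $\Psi$ on $\Omega$.

Some $\Psi_j$ is not identically zero on its ball, and that ball meets $\Omega$. Hence $\Psi\not\equiv0$. Since $\Omega$ is connected, $\Psi$ vanishes on no nonempty open set, and so *no* $\Psi_j$ is identically zero.

On the other hand, choose $j(i)$ with $s_i\in U_{j(i)}$. By (6),
$$|\psi_{j(i)}(\theta_n,s_i)|\le\mathrm{train}_{L_n}(\theta_n)+C\beta_n,$$
so $\Psi_{j(i)}(s_i)=0$ for every $i$. Apply Lemma 3 to each of the countably many families in Lemma 2(b) and each of the finitely many maps $j(\cdot)$. It shows that the training tuple lies in a fixed null set. This proves the claim.

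**Step 3: the net controls the bias.** After decreasing $\delta$, every $\delta$-admissible triple with $\theta\in V$ also satisfies
$$\sup_{s\in U_j}\|b_j(\theta,s)\|\le C\beta\qquad\text{for all }j. \tag{8}$$
Otherwise, there are $\frac1n$-admissible triples along which some fixed coordinate of some $b_j$ has supremum above $n\beta_n$. Apply Lemma 2(a) to that single function. The normalized limit is a nonzero analytic function on $U_j$. But (6) and the density argument of Step 2 show that it vanishes on $U_j\cap\Omega$, a contradiction.

**Step 4: covering all relevant weights.** Cover $\Theta_\infty$ by finitely many of the balls $V$, and call their union $\mathcal V$. (It is empty if $\Theta_\infty$ is empty.) Discard the finitely many associated null sets, and choose common constants in (6), (7), (8) and Lemma 1(b).

We claim that for small enough $\delta$ and $\beta_0\in(0,1)$, every $\delta$-admissible triple with $\beta\le\beta_0$ has $\theta\in\mathcal V$.

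If not, there are $\frac1n$-admissible triples with $\beta_n\to0$ and $\theta_n\to\theta_*\in\Theta\setminus\mathcal V$. Along a subsequence, either $L_n\to\infty$ or $L_n$ equals a constant $L$.

- In the first case, each inequality in (1) passes to the limit on all of $K$.
- In the second case, $\theta_*$ settles on $K$ up to depth $L$, and $z_{L+1}=z_L$ on $K$. Its states are then constant from step $L$ onward.

In both cases $\theta_*\in\Theta_\infty\subseteq\mathcal V$, a contradiction.

**Step 5: proof of Theorem 1.** Take $S=K$. If $\beta\le\beta_0$, then $\theta\in\mathcal V$, and (6) and (7) give (2). If $\beta>\beta_0$, then (2) holds with a larger constant, because the errors of settled models are uniformly bounded.

**Step 6: proof of Theorem 2.** Choose $c\in(0,\frac12]$ with $r\le e^{-c}$ and $\Lambda\le e^{1/(4c)}$. Decrease $\beta_0$ so that the constant in (8) is at most $\beta_0^{-1/4}$. Let $t\le c\ln(1/\beta)$.

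If $\beta>\beta_0$, then $t$ is bounded, and the claim follows by compactness of $\Theta\times K$.

If $\beta\le\beta_0$, then (8) gives, on all of $U_j$,
$$\Lambda^t\|b_j(\theta,s)\|\le\beta_0^{-1/4}\beta^{3/4}\le\beta^{1/2}\le e^{-ct}\le 1.$$
Lemma 1(b) yields $|e_t(\theta,s)-\psi_j(\theta,s)|\le Ce^{-ct}$ on $K\cap U_j$. Together with (7), this proves Theorem 2. ∎

## B Remaining Proofs for Section 3

### B.1 Proof of Corollary 1

The tuples for which (2) holds with a given constant $C$ form a relatively closed subset of $\Omega^{p+1}$. As $C\to\infty$, these sets increase to a set of full $P^{\otimes(p+1)}$-measure. Choose $C$ so that the measure is at least $\frac12$. Squaring (2) and integrating over this set gives
$$\tfrac12\sup_Ke_L^2\le2C^2\big((p+1)\mathcal L_L^P+\gamma^{2L}\Delta_L^2\big).$$
Since $\mathcal L^{\tilde P}_L\le\sup_Ke_L^2$, the claim follows. ∎

### B.2 Proof of Corollary 2

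Let $\phi(v)=(3v-v^3)/2$. This map sends $[-1,1]$ to itself and preserves signs. It satisfies $1-\phi(v)^2=(1-v^2)^2(1-v^2/4)$. Its iterates therefore obey
$$1-|\phi^{\circ m}(v)|\le1-\phi^{\circ m}(v)^2\le\exp(-2^mv^2). \tag{9}$$

Under (3), the singular vectors of $X^{(t)}/\sqrt n$ are fixed. Its singular values start in $[\kappa^{-1/2},1]$ and evolve by $\phi$. The vector $y^{(t)}$ stays in the row space of $X$, and
$$y^{(t+1)}=\big(I-\tfrac1nX^{(t)\top}X^{(t)}\big)y^{(t)}.$$
Hence $\|y^{(t+1)}\|\le\sqrt n\exp(-2^t/\kappa)$.

Write $x_q=X\alpha$ with $\|\alpha\|\le\sqrt{\kappa/n}$. The update (3) preserves both identities
$$x_q^{(t)}=X^{(t)}\alpha,\qquad y^{(t)\top}\alpha-y_q^{(t)}=w^{*\top}x_q .$$
So the error of (3) is $-y^{(t)\top}\alpha$. For a constant $C_0=C_0(n,d,\kappa)$, the states and errors of (3) thus satisfy
$$\|z_t-z_\infty\|+|e_t|\le C_0\exp(-2^{t-1}/\kappa)\le2C_0\kappa\,2^{-t}\qquad\text{on }K_\kappa. \tag{10}$$

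These weights settle once $B\ge4C_0\kappa$. Their objective value is at most
$$(1+2^{L+1})\,C_0\exp(-2^{L-1}/\kappa)\le12C_0\kappa\exp(-2^{L-2}/\kappa).$$
Every minimizer does at least as well. Theorem 1 with $\gamma=2$ completes the proof. ∎

### B.3 Proof of Theorem 3

We use a theorem of Sullivan (1971): every point of a real-analytic set has a neighborhood homeomorphic to a cone, with that point as apex, over a compact polyhedron of even Euler characteristic. The polyhedron is empty when the point is isolated.

The map $z^*$ is bounded and has a closed graph, so it is continuous. Let $Z\subseteq\Omega$ be the relatively closed set on which the prediction is correct. Let $I\subset\Omega$ be an open line segment. By uniqueness of the fixed point, $Z\cap I$ is homeomorphic to the real-analytic set
$$\{(s,z)\in I\times\mathbb R^N:\ T(\theta,s,z)=z,\ R(\theta,s,z)=f(s)\}.$$

A cone that embeds in a line has a base of at most two points, and Sullivan's theorem excludes a base of one point. So every point of $Z\cap I$ is either isolated or interior in $I$. The accumulation points of $Z\cap I$ in $I$ therefore form an open and closed subset of $I$. In particular, if $Z\cap I$ has positive length, then $I\subseteq Z$.

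Take an open ball $D\subset\Omega$ in which $Z$ has positive measure. For any $s\in D$, polar coordinates around $s$ give a chord of $D$ through $s$ that meets $Z$ in positive length. Hence $D\subseteq Z$. Repeating the argument along chains of overlapping balls gives $Z=\Omega$. ∎

## C Lower Bounds

### C.1 Proof of Theorem 4

By (10), the Newton block is harmless. It suffices to choose the weights so that the registers after $t$ layers satisfy
$$|a^{(t)}|+|g^{(t)}-g_\infty(u)|\le B_0\rho^t\qquad\text{for all }u\in[-1,1], \tag{11}$$
where $g_\infty=0$ on $u\le0$ and $g_\infty\ge\frac12$ on $u\ge\frac12$.

**The limit function.** Let $c_k=2^{-k-1}$, $m_k=2^{k+4}$ and $\epsilon_k=\exp(-2^{m_k/2})$. For $k\ge1$ define
$$v_k=\tfrac12\big(u-\tfrac32c_k\big)\in[-1,1],\qquad\chi_k=\tfrac12\big(1+\phi^{\circ m_k}(v_k)\big)\in[0,1].$$
For $u\notin(c_k,c_{k-1})$ we have $|v_k|\ge2^{-k-3}$, and $m_k-2k-6\ge m_k/2$. So (9) gives
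$$\chi_k\le\epsilon_k\ \text{ for }u\le c_k,\qquad\chi_k\ge1-\epsilon_k\ \text{ for }u\ge c_{k-1}.$$

Let $g_0=1$ and $g_k=g_{k-1}\chi_k$. Considering the cases $u\le c_{k-1}$ and $u\ge c_{k-1}$ separately, we obtain
$$0\le g_{k-1}-g_k=g_{k-1}(1-\chi_k)\le\epsilon_{k-1}\qquad\text{for }k\ge2. \tag{12}$$
The limit $g_\infty$ vanishes for $u\le0$. For $u\ge\frac12$ it is at least $1-\sum_{k\ge1}\epsilon_k\ge\frac12$.

**The layers.** The idea is to compute $\chi_k$ at an exponentially small scale, where it barely moves the state. Say that $a$ *holds* $v\in[-1,1]$ at time $t$ if $a=\rho^tv$.

The first layer sets $g=1$. Stage $k$ then starts from $(a,g)=(0,g_{k-1})$ and performs the operations below. In each, $t\ge1$ denotes the time at which that operation starts.

1. Set $a\leftarrow\rho^{t+1}v_k$. Now $a$ holds $v_k$.
2. Repeat the following operation $m_k$ times. Given that $a$ holds $v$, set $a\leftarrow\frac32\rho^{2t}a-\frac12a^3=\rho^{3t}\phi(v)$. Then rescale $a$ for $\lceil t/32\rceil$ layers, so that after $j$ of them
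$$a=\min\big(2^j\rho^{3t},\ \rho^{t+1+j}\big)\,\phi(v).$$
Each rescaling factor is at most $2$. Since $2^{t/32}=\rho^{-2t}$, at the end $a$ holds $\phi(v)$.
3. Now $a$ holds $2\chi_k-1$. Set $a\leftarrow\frac12(\rho^tg-ag)=\rho^t(g_{k-1}-g_k)$. Then multiply $a$ by $\rho^{-t}$, using $\lceil t/64\rceil$ layers with factors in $[1,2]$.
4. Set $(a,g)\leftarrow(0,g-a)=(0,g_k)$.

Every layer is a polynomial map of degree at most three with coefficients in $[-2,2]$. Both registers always lie in $[-1,1]$.

**Timing.** Stage $k$ consists of $m_k+3$ operations. Each takes at most $2+t/32$ layers, so it multiplies $t+64$ by at most $33/32\le e^{1/32}$. The first $k$ stages contain at most $4m_k$ operations in total. Hence stage $k$ ends at a time
$$t_k\le65e^{m_k/8}.$$
On the other hand, $\ln(1/\epsilon_{k-1})=2^{m_k/4}$, and $2^{1/4}>e^{1/8}$. So $\epsilon_{k-1}\le\rho^{t_k}$ for all large $k$.

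At any time $t$ in such a stage, the construction and (12) give
$$|a^{(t)}|\le\max(\rho^t,\epsilon_{k-1})=\rho^t,\qquad|g^{(t)}-g_\infty|\le\sum_{j\ge k-1}\epsilon_j\le2\rho^t .$$
The finitely many earlier layers are absorbed into $B_0$. This proves (11). ∎

### C.2 Proof of Theorem 5

In each part we give a sequence of looped models along which the right side of the modified inequality tends to zero while the left side does not. The Newton block is controlled by (10).

**Part 1.** Use the block (3) with readout $-y_q+\prod_{i=1}^p(u-\theta_i)$ and $\Theta=[-1,1]^p$. Given $p$ training prompts, let $\theta_1,\dots,\theta_p$ be their values of $u$. As $L\to\infty$, the training error and $\gamma^L\Delta_L$ tend to zero. The worst-case error tends to $\sup_{|u|\le1}\prod_i|u-\theta_i|>0$.

**Part 2.** In the register architecture, take $0\le\mu\le\frac12$ and loop the update
$$a\leftarrow a+\tfrac12(\nu^2-a^2),\qquad g\leftarrow a+\tfrac u2,\qquad\text{where }\nu=\sqrt{u^2/4+\mu^2}\le1.$$
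We have $\nu-a^{(t+1)}=(\nu-a^{(t)})\big(1-\frac{\nu+a^{(t)}}2\big)$. Hence
$$0\le\nu-a^{(t)}\le\nu(1-\nu/2)^t\le\min\Big(\frac2{t+1},\ e^{-\mu t/2}\Big).$$
All these models settle with a common profile $B/(t+1)$, and $\Delta_L\le Ce^{-\mu L/2}$.

Up to $O(1/L)$, the error equals $\nu+u/2$. This lies in $[0,\mu]$ on $K_{\rm train}$ and is at least $\frac12$ on $K_{\rm test}$. We may assume $\Gamma_L\ge1$. Taking $\mu=2L^{-1}\ln\Gamma_L+L^{-1/2}$ makes both $\mu$ and $\Gamma_L\Delta_L$ tend to zero.

**Part 3.** Run (3) with two registers, initialized to $a=0$ and $c=\theta\in[0,1]$. Update them by
$$a\leftarrow a+\tfrac c2\big(\tfrac{u^2}4-a^2\big),\qquad c\leftarrow c^2,$$
and output $-y_q+a+u/2$. The states are uniformly bounded.

Choose $\theta=\exp(-2^{-\lfloor L/2\rfloor})$. Then $c^{(t)}\ge1/e$ for $t\le L/2$. The calculation of Part 2, with $\nu=|u|/2$, gives
$$0\le\nu-a^{(L)}\le\nu\big(1-\tfrac{\nu}{2e}\big)^{\lfloor L/2\rfloor}=O(1/L).$$
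So the error is $\max(u,0)+O(1/L)$. It tends to zero on $K_{\rm train}$ and is at least $\frac12-O(1/L)$ on $K_{\rm test}$. Finally, $c^{(L)}\le\exp(-2^{L/2})$, so $\gamma^L\Delta_L\to0$ for every $\gamma$. ∎
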